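# Convergence guarantees for adaptive multiple importance sampling on unbounded domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive multiple importance sampling (AMIS) refits its proposal to all past draws and reweights them against the mixture of all past proposals. The weight of a draw thus depends on proposals that were later fitted to it, and published convergence proofs modify the learning step or let the batch size diverge. We analyze the original algorithm with Student proposals, a fixed batch size, and no projection, ridge term or defensive component. We prove a strong law and a central limit theorem with the oracle variance for every target on $\mathbb R^d$ within a bounded factor of a log-concave density, and for a class of heavier-tailed targets. Any batch size of at least $15(d+1)^3$ works for all of them. The main step shows that the weighted sample cannot collapse, using a coding inequality in which the draws with very large weights are revealed in advance.

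## 1 Introduction

Adaptive importance sampling learns a proposal distribution while using it to estimate integrals, and is a basic tool of Bayesian inference. When the target density is expensive to evaluate, every draw should be reused. The AMIS algorithm of Cornuet et al. (2012) does this completely. After each stage it recomputes all weights with the deterministic mixture rule (Veach and Guibas, 1995; Owen and Zhou, 2000), and fits the next proposal to the whole weighted sample.

Cornuet et al. left open whether AMIS converges as the number of stages grows with the batch size held fixed. Marin et al. (2019) proved consistency after removing the recycling from the learning step, with growing batches. The martingale theory of Delyon and Portier (2018) allows fixed batches but does not apply to recycled weights.

The obstacle is a feedback loop. A draw with a very large weight pulls the next proposal into a narrow spike. The spike then erases the weight of that draw and of any other draw it covers. Nothing in the algorithm visibly prevents this from consuming the whole sample. The problem is most severe for light-tailed targets on unbounded domains, where the target can vary by an exponentially large factor within one batch and a single draw can outweigh all others.

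This paper shows that the loop cannot run away. The key observation is that a spike is cheap to describe once the draws that caused it are known. We reveal those draws first and describe the entire sequence of proposals at a cost that does not depend on how narrow the spikes are. A likelihood comparison then limits how much weight the remaining draws can lose. Once collapse is excluded, embedding the weight functions in a reproducing kernel Hilbert space (RKHS) reduces the limit theory to one Hilbert-space martingale.

Our main result, Theorem 4.5, gives almost sure convergence and asymptotic normality of unmodified AMIS. The asymptotic variance is that of a sampler given the limiting proposal from the start. The targets may be multimodal and have unbounded support, and the required batch size depends only on the dimension.

## 2 Problem setting and background

Fix the dimension $d\ge1$ and the degrees of freedom $\nu>0$; Cornuet et al. use $\nu=3$. We write

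$$p=d+1,\qquad k=\nu+d+2,\qquad \tilde x=(1,x)\in\mathbb R^p,\qquad \psi(x)=|\tilde x|^{-(\nu+d)}.$$

### 2.1 The algorithm

AMIS starts from $N_0$ pilot points $X_i$, $i\in\mathcal I_0$, and a pilot density $q_0$ that is positive at these points. We treat the pilot as fixed and assume $\sup q_0/\psi<\infty$, as holds for the logistic pilot of Cornuet et al. The target density $\pi$ must be positive at $d+1$ affinely independent pilot points, since otherwise the first proposal is undefined.

Set $Q_0=N_0q_0$. After stage $t\ge0$, the points generated so far have weights and moment matrix

$$w_{i,t}=\frac{\pi(X_i)}{Q_t(X_i)},\qquad M_t=\sum_i w_{i,t}\,\tilde X_i\tilde X_i^\top .$$

Let $Z_t$ be their total weight, and let $\mu_t$ and $\Sigma_t$ be their weighted mean and covariance.

At stage $t\ge1$, the proposal $q_t$ is the Student density with $\nu$ degrees of freedom, location $\mu_{t-1}$ and scale matrix $\Sigma_{t-1}$. The algorithm draws $N$ independent points from $q_t$, indexed by $\mathcal I_t=\{(t-1)N+1,\dots,tN\}$, and sets

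$$Q_t=Q_{t-1}+Nq_t .$$

We write $t(i)$ for the stage of point $i$. After $T$ stages, with $n=NT$ new draws, the estimate of $\pi(\varphi)=\int\varphi\pi$ is

$$\hat\pi_T(\varphi)=Z_T^{-1}\sum_i w_{i,T}\,\varphi(X_i).$$

The proposals do not change when $\pi$ is multiplied by a constant, so we take $\int\pi=1$.

Throughout, $c$ and $C$ are positive constants depending only on $d,\nu,N,\pi$ and the pilot, and $\asymp$ means equality up to such factors.

### 2.2 Targets

**Assumption 1 (Target).** There are a constant $a\ge1$ and a convex function $W:\mathbb R^d\to(0,\infty]$, with $\inf_x W(x)/|\tilde x|>0$, such that $W^{-k}\le\pi\le aW^{-k}$.

Up to a bounded factor, these are densities of convex measures in the sense of Borell (1975). The assumption implies $\pi\le C|\tilde x|^{-k}$.

**Examples.** A log-concave density $e^{-\Phi}$ qualifies with $W=e^{\Phi/k}$. So does any density within a bounded factor of one, such as a posterior with a log-concave prior and a bounded log-likelihood.

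Finite Gaussian mixtures with a common covariance are also of this form. Indeed, the squared distance to the nearest mean exceeds the squared distance to the convex hull of the means by at most the squared diameter of that hull.

Polynomial tails $\pi\asymp|\tilde x|^{-k'}$ are allowed for every $k'\ge k$.

### 2.3 Recycled weights can fail

Convergence must depend on the fitting rule. Take a Gaussian target and the following alternative rule. In cycle $j$, draw one batch from the standard Student density. Then spend $N$ stages on Student proposals with scale matrix $e^{-j}\mathrm I$, centered at those $N$ draws.

At the end of the cycle, each point it produced has weight at most $Ce^{-jd/2}(1+|\xi|)^{\nu+d}$, where $\xi$ is its standardized Student variate. These bounds are almost surely summable, and every individual weight tends to zero. Hence $Z_T\to0$ along the ends of cycles, although a fixed fraction of the draws comes from a good proposal.

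## 3 Moment-matrix view of the proposals

A positive definite $p\times p$ matrix $M$ determines a mass $Z$, a mean $\mu$, a covariance $\Sigma$, and hence a Student density $q_M$. In particular $q_t=q_{M_{t-1}}$. Put

$$V=(\det\Sigma)^{1/2},\qquad \rho_M(x)^2=1+(x-\mu)^\top\Sigma^{-1}(x-\mu)=Z\,\tilde x^\top M^{-1}\tilde x .$$

Then

$$q_M(x)\asymp V^{-1}\rho_M(x)^{-(\nu+d)}=Z^{-\nu/2}\det(Z\Sigma)^{-1/2}\big(\tilde x^\top M^{-1}\tilde x\big)^{-(\nu+d)/2}.\tag{1}$$

Both $Z$ and the Schur complement $Z\Sigma$ are increasing in $M$. We use the Thompson metric

$$\delta(M,M')=\inf\{s\ge0: e^{-s}M\preceq M'\preceq e^sM\}.$$

By (1), $\delta(M,M')\le2$ implies $q_M\asymp q_{M'}$.

**Overlap with the target.** The convexity in Assumption 1 enters only through the next lemma. Consider finitely many points $x_j$ with $\pi(x_j)>0$, weights $w_j>0$ and moment matrix $M\succ0$. For $y>0$, call this sample *$y$-regular* if some subset $\mathcal J$ has moment matrix at least $M/2$ and satisfies

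$$\sum_{j\in\mathcal J}\frac{w_j}{Z}\,\frac{q_M(x_j)}{\pi(x_j)}\le\frac1y .$$

**Lemma 3.1.** *Under Assumption 1, every $y$-regular sample has the following properties.*

*(i) For every positive integrable function $Q$, the set $\{\pi/Q\ge cy/\int Q\}$ has $q_M$-probability at least $c$.*

*(ii) For every $r\ge C$ there is $y_r>0$, independent of the sample, such that $y\le y_r$ implies*

$$\int\min\big(r^{2k}y\,q_M,\ \pi\big)\ge c\,r\,y .$$

**RKHS embedding of the weights.** Let $\omega(x)=\tilde x/|\tilde x|$. We can write $q_M=\psi\cdot(g_M\circ\omega)$ for a smooth positive function $g_M$ on the sphere $\mathbb S^d$. Let $\mathcal H$ be the Sobolev space of order $p$ on $\mathbb S^d$, an RKHS with a bounded kernel $\kappa$.

Let $\bar q_T$ and $\bar g_T$ be the averages of $q_t$ and $g_{M_{t-1}}$ over $1\le t\le T$. For $f$ with $\int f^2/\psi<\infty$, define the $\mathcal H$-valued martingale

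$$S_n(f)=\sum_{i=1}^n\Big[\frac{f(X_i)}{\psi(X_i)}\kappa(\omega(X_i),\cdot)-\int\frac{f(x)}{\psi(x)}\kappa(\omega(x),\cdot)\,q_{t(i)}(x)\,dx\Big].$$

The reproducing property gives

$$\frac1n\sum_{i=1}^n\frac{f(X_i)}{\bar q_T(X_i)}-\int f=\frac1n\big\langle 1/\bar g_T,\ S_n(f)\big\rangle_{\mathcal H}.\tag{2}$$

All dependence on future proposals now sits in the first argument of the inner product.

**Proposition 3.2.** *Suppose that $\pi\le C|\tilde x|^{-k}$ and that $\inf_t\lambda_{\min}(M_t)>0$ almost surely. Then the conclusions of Theorem 4.5 hold.*

All proofs are in Appendix B.

## 4 On the convergence of adaptive multiple importance sampling

It remains to bound $\lambda_{\min}(M_t)$ away from zero. Assumption 1 is in force throughout this section.

### 4.1 Collapse times

For a unit vector $u\in\mathbb R^p$, define the band

$$B(u,y)=\{x:|u^\top\tilde x|\le y|\tilde x|\}.$$

Under the density proportional to $|\tilde x|^{-p}$, the point $\omega(x)$ is uniform on a hemisphere. Hence $\pi(B(u,y))\le Cy$.

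For $z\in\{2^{-1},2^{-2},\dots\}$, let $\tau_z$ be the first $t$ at which the total weight outside some band $B(u,z)$ is less than $z$. For $t<\tau_z$,

$$Z_t\ge z,\qquad \sum_i\min(w_{i,t},z)\,\tilde X_i\tilde X_i^\top\succeq z^3\mathrm I.\tag{3}$$

We say that the run *collapses* if $\tau_z<\infty$ for every $z$. By (3), it suffices to show that collapse has probability zero. The pilot points keep positive weights at every finite time, so $\tau_z\to\infty$ as $z\to0$.

On the collapse event we set

$$T=\tau_z,\qquad n=NT,\qquad D=\log(1/z),$$

and take all limits as $z\to0$. Lemmas 4.1–4.4 hold almost surely on this event, with inequalities holding for all sufficiently small $z$.

### 4.2 Coding bounds

For $1\le i\le n$, define the birth weight, height and radius of draw $i$ by

$$b_i=w_{i,t(i)},\qquad h_i=\log^+(nb_i/z),\qquad \rho_i=\rho_{M_{t(i)-1}}(X_i).$$

The radii are i.i.d., at least $1$, and satisfy $\mathbb E\log\rho_i<\infty$.

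Given a set $R\subseteq\{1,\dots,n\}$ of *revealed* draws, let $L_t^R$ be the moment matrix at time $t$ after capping at $z$ the weights of the points in $R\cup\mathcal I_0$. Its path length is

$$\ell(R)=\delta(\mathrm I,L_0^R)+\sum_{t=1}^{T-1}\delta(L_{t-1}^R,L_t^R).$$

Weights only decrease after birth, so this length is controlled by the births.

**Lemma 4.1.** *Let $b_i^R=\min(b_i,z)$ for $i\in R$, and $b_i^R=b_i$ otherwise. For every $R$,*

$$\ell(R)\le2p\sum_{t=1}^T\log\Big(1+\sum_{i\in\mathcal I_t}\rho_i^2\,b_i^R/z\Big)+CD .$$

Let $R_\star=\{1\le i\le n:b_i>z\}$ and $L_t=L_t^{R_\star}$, so that all weights in $L_t$ are capped. Also put

$$U=1+\sum_{t=1}^{T-1}\min\{1,\delta(M_{t-1},M_t)\},\qquad \Gamma=p^2+p+1 .$$

**Lemma 4.2.** *The following bounds hold simultaneously for all $R$ and all integers $A\ge1$:*

$$\sum_{i\notin R}h_i\le2\Gamma\,\ell(R)+C(n+D),\tag{4}$$

$$\sum_{i=1}^n\log^+\frac{\sum_{t<T}q_{L_t}(X_i)}{Q_{t(i)}(X_i)}\le C\big(\ell(R_\star)+n+D\big),\tag{5}$$

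$$\frac1{zT}\sum_{t=1}^T\int\min(Azq_t,\pi)\le C+\frac{CA}{n}\Big(\ell(R_\star)+\sqrt{n(|R_\star|+U)}+D+\log A\Big).\tag{6}$$

A stage contributes at most $1$ to $U$, and a revealed draw enters $\ell(R)$ only through its capped weight. The cost of a spike caused by revealed draws therefore does not depend on its width.

### 4.3 Large weights and typical stages

If a whole batch has comparable heights, it adds more to the left side of (4) than to the right side. Such batches must be rare, which forces large heights to have small conditional probability. This is the only use of the lower bound on $N$.

Let $P_t(\Lambda)$ be the $q_t$-probability of $\{\pi/Q_t\ge\Lambda z/n\}$, and let $\alpha_t=\sum_{i\in\mathcal I_t}\rho_i^2b_i/z$.

**Lemma 4.3.** *Let $N\ge15p^3$. For every fixed $\Lambda\ge3$,*

$$\limsup\frac1T\sum_{t=1}^TP_t(\Lambda)\le C(\log\Lambda)^{-1/N}.$$

*Moreover, $D$, $|R_\star|$, $\ell(R_\star)$ and $\sum_{t\le T}\min(1,\alpha_t)$ are all $o(n)$.*

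Call stage $t$ $y$-regular if the points of positive weight at time $t-1$ form a $y$-regular sample.

**Lemma 4.4.** *Let $N\ge15p^3$, and fix $\Lambda\ge1$ and $A\ge2$. The fraction of stages $t\le T$ that are not $\big(\min(Z_{t-1},\Lambda z)/A\big)$-regular has limit superior at most $C/\log A$. Moreover, $U=o(n)$.*

### 4.4 Main result

By Lemmas 4.3 and 4.4, the right side of (6) tends to a constant independent of $A$. By Lemma 3.1(ii), the left side becomes arbitrarily large with $A$. This contradiction excludes collapse.

**Theorem 4.5 (Convergence of AMIS).** *Let $\pi$ satisfy Assumption 1 and let $N\ge15(d+1)^3$. Let $\mu_\star$ and $\Sigma_\star$ be the mean and covariance of $\pi$, and let $q_\star$ be the Student density with this location and scale matrix. As $T\to\infty$:*

*(i) $(Z_T,\mu_T,\Sigma_T)\to(1,\mu_\star,\Sigma_\star)$ almost surely.*

*(ii) For every $\varphi\in L^1(\pi)$, $\hat\pi_T(\varphi)\to\pi(\varphi)$ almost surely.*

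*(iii) For every $\varphi\in L^2(\pi)$,*

$$\sqrt{NT}\,\big(\hat\pi_T(\varphi)-\pi(\varphi)\big)\ \Rightarrow\ \mathcal N\Big(0,\int\big(\varphi-\pi(\varphi)\big)^2\frac{\pi^2}{q_\star}\Big).$$

## 5 Related work

Douc et al. (2007) study adaptive mixtures with a fixed number of stages and diverging batches. For AMIS itself, Cornuet et al. (2012) prove convergence when only the last batch diverges, and leave convergence in the number of stages open. The closest published result is that of Marin et al. (2019). They fit each proposal to the latest batch with ordinary weights, recycle only in the final output, and obtain strong consistency when the batch sizes satisfy $\sum_t1/N_t<\infty$.

Delyon and Portier (2018) prove an oracle central limit theorem for ordinary weights, and note in their Remark 2 that mixture weights break their martingale argument. Recycled weights also drive recent samplers for astrophysics (Liu and Chua, 2026) and approximate Bayesian computation (Herold et al., 2026). The latter analyzes its own streaming scheme with archive-based proposals. For adaptive Metropolis, the parallel questions of unbounded domains and covariance collapse are treated by Saksman and Vihola (2010) and Vihola (2011).

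Several of our tools are borrowed. Combining code lengths with likelihood ratios follows Barron and Cover (1991), and describing a hypothesis through selected sample points is the idea of sample compression (Littlestone and Warmuth, 1986). The log-determinant potential is familiar from stochastic regression (Lai and Wei, 1982). Embedding a nonlinear parametric family in a Hilbert space, so that one martingale controls adaptively chosen members, appears in Lai (1994). Oliveira (2026) uses it with Sobolev-type RKHSs for Bayesian optimization, and (2) applies the technique to reciprocal mixture densities.

## 6 Discussion and limitations

We have shown that the original moment-matching AMIS converges with a fixed batch size, at the Monte Carlo rate and with the oracle variance, for all bounded perturbations of log-concave targets. Its covariance estimate stays nondegenerate without any safeguard.

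Some cases remain open. The threshold $15(d+1)^3$ comes from crude covering bounds, and smaller batches, including $N=1$, are not covered. Assumption 1 excludes targets whose level sets stay strongly nonconvex far into the tails, such as the banana benchmark. For those, Proposition 3.2 reduces convergence to the absence of collapse. We do not treat Gaussian or mixture proposals. Finally, the stability proof gives no useful bound on the length of the initial transient.

## Appendix A: Auxiliary results

**Lemma A.1.** *Let $\xi_i$ be martingale differences in a separable Hilbert space, with finite conditional second moments $v_i$.*

*(i) If $0<a_i\uparrow\infty$ and $\sum_iv_i/a_i^2<\infty$ almost surely, then $a_n^{-1}\sum_{i\le n}\xi_i\to0$ almost surely.*

*(ii) If $\sup_iv_i<\infty$ almost surely, then $n^{-1/2}\|\sum_{i\le n}\xi_i\|$ is bounded in probability.*

*(iii) If the $\xi_i$ are real, $v_i$ tends almost surely to a constant $\sigma^2$, and the conditional Lindeberg condition holds, then $n^{-1/2}\sum_{i\le n}\xi_i\Rightarrow\mathcal N(0,\sigma^2)$.*

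These facts are standard. After stopping at a threshold for the accumulated conditional variance, (i) and (ii) follow from orthogonality, martingale convergence and Kronecker's lemma. Part (iii) is Corollary 3.1 of Hall and Heyde (1980).

**Lemma A.2.** *There is a countable set $\mathcal N$ of positive definite matrices such that every positive definite matrix is within distance $1$ of $\mathcal N$, and every ball of radius $s$ contains at most $Ce^{p(p+1)s}$ points of $\mathcal N$. In particular, $\sum_{M'\in\mathcal N}e^{-\Gamma\delta(M,M')}\le C$ for every $M$.*

*Proof.* Take a maximal $1$-separated set. The metric is invariant under congruence, so we may center the ball at $\mathrm I$. Its elements then lie between $e^{-s}\mathrm I$ and $e^s\mathrm I$. Two of them within $e^{-s}$ in operator norm are at distance at most $\log2<1$. A volume comparison in dimension $p(p+1)/2$ bounds the count by $(1+2e^{2s})^{p(p+1)/2}$. ∎

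Fix a deterministic horizon $T$. A *forecast* consists of a set $R\subseteq\{1,\dots,n\}$ and positive definite matrices $\hat M_0,\dots,\hat M_{T-1}$, where $\hat M_t$ is a measurable function of the draws $X_i$ with $i\in R$ and $t(i)\le t$. Write

$$\hat q_t=q_{\hat M_{t-1}},\qquad \hat Q_t=Q_0+N\sum_{s=1}^t\hat q_s .$$

**Lemma A.3.** *Fix a forecast. For each $i\notin R$, let $G_i\ge0$ be a function on $\mathbb R^d$, determined by the draws preceding $i$ and by all draws in $R$, such that $\int G_iq_{t(i)}\le1$. Then*

$$\mathbb E\Big[\prod_{i\in R}\frac{\hat q_{t(i)}(X_i)}{q_{t(i)}(X_i)}\prod_{i\notin R}G_i(X_i)\Big]\le1 .$$

*Proof.* The expectation is the Lebesgue integral of

$$\prod_{i\in R}\hat q_{t(i)}(x_i)\prod_{i\notin R}G_i(x_i)\,q_{t(i)}(x_i).$$

The first product involves only the coordinates in $R$. Integrate out the other coordinates in decreasing order; each contributes at most $1$. Then integrate out the coordinates in $R$, also in decreasing order. ∎

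## Appendix B: Proofs of main results

### B.1 Proof of Lemma 3.1

Use affine coordinates in which $\mu=0$ and $\Sigma=\mathrm I$. Write $\bar w_j=w_j/Z$ and $\rho_j=|\tilde x_j|$, and let all sums run over $\mathcal J$. Then $G=\sum\bar w_j\tilde x_j\tilde x_j^\top$ lies between $\mathrm I/2$ and $\mathrm I$. Consequently $\sum\bar w_j\rho_j^2\le p$, and $\sigma=\sum\bar w_j\rho_j$ lies in $[1/2,\sqrt p]$.

For $v\in\mathbb R^d$ with $|v|\le1/(2\sqrt p)$, set

$$\lambda_j(v)=\bar w_j\rho_j/\sigma+\bar w_j\,\tilde x_j^\top G^{-1}(0,v).$$

The second term is no larger than the first in absolute value, so $0\le\lambda_j(v)\le4\bar w_j\rho_j$. Also $\sum\lambda_j(v)\tilde x_j=(1,x_c+v)$, where $x_c=\sum\bar w_j\rho_jx_j/\sigma$ has norm at most $2p$.

Thus $x_c+v$ is a convex combination of the $x_j$. By convexity and Hölder's inequality,

$$W(x_c+v)\le4\sum\bar w_j\rho_j^2\,\frac{W(x_j)}{\rho_j}\le4p\Big(\sum\bar w_j\rho_j^{2-k}W(x_j)^k\Big)^{1/k}.$$

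Return to the original coordinates. By (1), $\rho_j^{2-k}\le CVq_M(x_j)$, and $W^k\le a/\pi$. We have therefore found an ellipsoid $\mathcal K\subseteq\{\rho_M\le C\}$ of volume $|\mathcal K|=cV$ on which

$$W\le W_1:=(CV/y)^{1/k}.$$

*(i)* On $\mathcal K$ we have $\pi\ge cy/V$ and $q_M\ge c/V$. By Markov's inequality, $Q\le2\int Q/|\mathcal K|$ on at least half of $\mathcal K$. The claim follows.

*(ii)* Fix a ball $B_0$ on which $W\le W_0<\infty$. It exists because $\{W<\infty\}$ is convex with positive volume. Take $r$ large enough that $\mathcal K\subseteq\{\rho_M\le r/2\}$. On the ellipsoid $\mathcal E=\{\rho_M\le r\}$ we have $r^{2k}yq_M\ge cr^ky/V$.

Suppose first that $B_0\not\subseteq\mathcal E$. The convex hull of $\mathcal K\cup B_0$ then contains a cone from $\mathcal K$ to the boundary of $\mathcal E$, of volume at least $crV$. On this cone $W\le\max(W_0,W_1)\le CW_1$, because $W_1\ge\inf W>0$. Hence $\pi\ge cy/V$ there, and the integral is at least $cry$.

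Suppose next that $B_0\subseteq\mathcal E$. Then $V\ge cr^{-d}$, so $W_1\ge rW_0$ once $y$ is below a threshold $y_r$. For $x_0\in B_0$, the set $r^{-1}\mathcal K+(1-r^{-1})x_0$ lies in $\mathcal E$ and has volume $cr^{-d}V$. On it $W\le2W_1/r$, so $\pi\ge cr^ky/V$. The integral is at least $cr^{k-d}y\ge cry$. ∎

### B.2 Proof of Proposition 3.2

**A preliminary upper bound.** Let $F=\pi|\tilde x|^2\le C\psi$ and $Y_i=F(X_i)/Q_{t(i)}(X_i)$. Weights decrease in time, so $\operatorname{tr}M_T\le C+\sum_{i=1}^nY_i$. Comparing sums with integrals gives, pointwise,

$$\sum_tNq_t\mathbf 1\{Q_t<F\}\le F,\qquad \sum_{t\le T}Nq_t\min(1,F/Q_t)\le F\big(1+\log(1+Q_T/F)\big).$$

By the first bound, the expected number of indices with $Y_i>1$ is finite. By the second bound and Jensen's inequality, $\mathbb E\sum_{i=1}^n\min(1,Y_i)\le C\log(2+n)$. Markov's inequality and the Borel–Cantelli lemma along $T=2^j$ give $\operatorname{tr}M_T=O(\log^3T)$. Together with the hypothesis, almost surely,

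$$K_T:=\max_{t\le T}\max\big(\|M_t\|,\|M_t^{-1}\|\big)=O(\log^3T).$$

**Convergence of the moments.** We have $g_M(v)=cV^{-1}(v^\top\Omega_Mv)^{-(\nu+d)/2}$, where $\Omega_M$ is defined by $\tilde x^\top\Omega_M\tilde x=1+(\rho_M(x)^2-1)/\nu$. As quadratic forms, $\Omega_M\asymp ZM^{-1}$.

For $t\le T$, the function $g_{M_t}$ is therefore at least $cK_T^{-C}$, and its derivatives of order at most $p$ are bounded by $CK_T^C$. Averages inherit these bounds, so $\|1/\bar g_T\|_{\mathcal H}\le CK_T^C$.

Let $\int f^2/\psi<\infty$. The $i$-th increment of $S_n(f)$ has conditional second moment at most $CK_{t(i)}^C\int f^2/\psi$. Lemma A.1(i) gives $\|S_n(f)\|_{\mathcal H}=o(n^{3/4})$. By (2),

$$J_T(f):=\frac1n\sum_{i=1}^n\frac{f(X_i)}{\bar q_T(X_i)}\to\int f\quad\text{almost surely}.$$

Let $\hat J_T(f)=\sum_if(X_i)/Q_T(X_i)$, including the pilot points. Since $Q_T=Q_0+n\bar q_T$ and $Q_0\le C\psi$,

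$$\hat J_T(f)-J_T(f)=O(K_T^C/n)\big(1+J_T(|f|)\big)=o(n^{-1/2}).\tag{7}$$

Applying this to the entries of $\pi\tilde x\tilde x^\top$ gives $M_T\to M_\star=\int\pi\tilde x\tilde x^\top$. This is conclusion (i).

**Central limit theorem.** It follows that $q_t/q_\star\to1$ uniformly and $1/\bar g_T\to1/g_{M_\star}$ in $\mathcal H$. By Lemma A.1(ii), replacing $\bar g_T$ with $g_{M_\star}$ in (2) causes an error of $o_P(n^{-1/2})$.

The scalar martingale $\langle1/g_{M_\star},S_n(f)\rangle_{\mathcal H}$ has increments $f(X_i)/q_\star(X_i)-\int fq_{t(i)}/q_\star$. Uniform convergence of $q_t/q_\star$ gives the conditional Lindeberg condition and the limiting variance $\int f^2/q_\star-(\int f)^2$.

Take $f=\pi\cdot(\varphi-\pi(\varphi))$, for which $\int f^2/\psi<\infty$ because $\pi\le C\psi$. Lemma A.1(iii), equation (7) and $Z_T\to1$ give conclusion (iii).

**Integrable functions.** Almost surely there is a finite $K$ with $\psi/K\le q_t\le K\psi$ for all $t\ge1$. For integrable $f\ge0$, put $Y_i=f(X_i)/\psi(X_i)$. Then

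$$\sum_i\mathbb P(Y_i>i\mid\text{past})\le K\!\int\! f,\qquad \sum_ii^{-2}\,\mathbb E\big[Y_i^2\mathbf 1\{Y_i\le i\}\mid\text{past}\big]\le2K\!\int\! f .$$

The conditional Borel–Cantelli lemma and Lemma A.1(i) give $\limsup\hat J_T(f)\le K^2\int f$. Any integrable $f$ is the $L^1$ limit of the functions $f\mathbf 1\{|f|\le j\psi\}$, for which convergence is already proved. Conclusion (ii) follows. ∎

### B.3 Proof of Lemma 4.1

For $1\le t\le T$, let $L_t^+=L_{t-1}^R+\sum_{i\in\mathcal I_t}b_i^R\tilde X_i\tilde X_i^\top$ and $u_t=\log\det L_t^+-\log\det L_{t-1}^R$. The matrix $L_t^+$ dominates both $L_{t-1}^R$ and $L_t^R$. Since $M\preceq M'$ implies $\delta(M,M')\le\log\det M'-\log\det M$,

$$\delta(L_{t-1}^R,L_t^R)\le2u_t+\log\det L_{t-1}^R-\log\det L_t^R .$$

By (3), the telescoping sum over $t<T$ and the term $\delta(\mathrm I,L_0^R)$ are each at most $CD$.

Every weight $w$ at time $t-1$ satisfies $\min(w,z)\ge wz/Z_{t-1}$. Hence $L_{t-1}^R\succeq(z/Z_{t-1})M_{t-1}$, and

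$$\tilde X_i^\top(L_{t-1}^R)^{-1}\tilde X_i\le\rho_i^2/z\qquad(i\in\mathcal I_t).\tag{8}$$

It follows that $u_t\le p\log\big(1+\sum_{i\in\mathcal I_t}\rho_i^2b_i^R/z\big)$. ∎

### B.4 Proof of Lemma 4.2

We first work with deterministic $z$ and $T$.

**A family of forecasts.** A *plain* forecast has $R=\emptyset$ and a fixed sequence $\hat M_t\in\mathcal N$. Its code length is $\Gamma\sum_t\delta(\hat M_{t-1},\hat M_t)+CT$, with $\hat M_{-1}=\mathrm I$.

An *assisted* forecast is specified by a set $R$, a set $\mathcal U\subseteq\{0,\dots,T-1\}$ of update times containing $0$, and, for each $t\in\mathcal U$, a matrix $\hat L_t\in\mathcal N$ and an index $j_t\le C$. At a time $t\in\mathcal U$, form

$$\hat L_t+\sum_{i\in R\cup\mathcal I_0,\ t(i)\le t}\frac{\pi(X_i)}{\hat Q_t(X_i)}\,\tilde X_i\tilde X_i^\top.\tag{9}$$

Let $\hat M_t$ be the $j_t$-th point of $\mathcal N$, in a fixed enumeration, within distance $C_0$ of (9). Use $\mathrm I$ if there is no such point. The constant $C_0$ is chosen below. At all other times, $\hat M_t=\hat M_{t-1}$. Since $\hat Q_t$ involves only $\hat M_0,\dots,\hat M_{t-1}$, this recursion defines a forecast.

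Its code length is $\Gamma$ times the length of the path from $\mathrm I$ through the successive $\hat L_t$, plus $C\sqrt{n(|R|+|\mathcal U|)}$. A subset of size $j$ of an $n$-element set can be coded in $\log(n+1)+\log\binom nj\le C\sqrt{n(j+1)}$ nats. Together with Lemma A.2, this shows that the constants can be chosen so that $\sum e^{-\mathrm{length}}\le1$ over all plain and assisted forecasts.

Define the *price* of a forecast as its code length plus $\sum_{i\in R}\log\big(q_{t(i)}(X_i)/\hat q_{t(i)}(X_i)\big)$.

**Two tests.** Let $B=B(\hat u,2z)$, where $\hat u$ ranges over a $z$-net of the unit sphere of size at most $(3/z)^p$.

For the first test, put $F=\hat Q_T+(n/z)\pi\mathbf 1_B$, so that $\int F\le Cn$. Take

$$G_i=e^{-c_i}\max\Big(1,\sqrt{F/Q_{t(i)}}\Big),\qquad c_i=\int q_{t(i)}\sqrt{F/Q_{t(i)}} .$$

Then $\int G_iq_{t(i)}\le e^{-c_i}(1+c_i)\le1$. Since $\sum_{t\le T}Nq_t/\sqrt{Q_t}\le2\sqrt{Q_T}$, we have $\sum_ic_i\le2\int\sqrt{FQ_T}\le Cn$.

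For the second test, put $s=n/(Az)$ and $g=\mathbf 1_{B^c}\min(1,s\pi/\hat Q_T)$. Take $G_i=\exp\big(\tfrac12\int gq_{t(i)}-g\big)$. This is admissible because $e^{-g}\le1-g/2$ for $g\in[0,1]$.

Apply Lemma A.3 and Markov's inequality, with a union bound over forecasts, $\hat u$ and $A$. Outside an event of probability at most $C/(DT)^2$, all of them satisfy

$$\frac12\sum_{i\notin R}\log^+\frac{F(X_i)}{Q_{t(i)}(X_i)}\le\mathrm{price}+C(n+D),\tag{10}$$

$$\frac12\sum_{i\notin R}\int gq_{t(i)}\le\sum_{i\notin R}g(X_i)+\mathrm{price}+C\big(D+\log(nA)\big).\tag{11}$$

By Borel–Cantelli, almost surely these bounds hold for all but finitely many pairs $(z,T)$. We may now take $T=\tau_z$ and choose forecasts after seeing the data. Choose $\hat u$ so that $B$ contains the band that defines $\tau_z$. Then

$$\sum_{X_i\notin B}w_{i,T}<z.\tag{12}$$

**An accurate forecast.** Fix $R$. Update at time $0$, and whenever $M_t$ is at distance more than $1$ from its value at the previous update. Then $|\mathcal U|\le U$. At each update choose $\hat L_t$ within distance $1$ of $L_t^R$.

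We choose the indices inductively so that $\delta(\hat M_t,M_t)\le1$ at updates, and hence $\delta(\hat M_t,M_t)\le2$ at all times. If the latter holds before time $t$, then $\hat Q_t\asymp Q_t$. Moreover,

$$M_t\preceq L_t^R+\sum_{i\in R\cup\mathcal I_0,\ t(i)\le t}w_{i,t}\tilde X_i\tilde X_i^\top\preceq2M_t .$$

So (9) is within a fixed distance of $M_t$. Taking $C_0$ to be this distance plus $1$, some index selects a net point within distance $1$ of $M_t$. This closes the induction.

The resulting forecast has $\hat q_t\asymp q_t$ for every $t\le T$. Therefore

$$\mathrm{price}\le\Gamma\ell(R)+C\sqrt{n(|R|+U)}\le\Gamma\ell(R)+Cn.\tag{13}$$

**Proof of (4).** If $X_i\in B$, then $h_i\le\log^+(F/Q_{t(i)})(X_i)$. Otherwise,

$$h_i\le\log^+\frac{Q_T(X_i)}{Q_{t(i)}(X_i)}+\frac{nw_{i,T}}z\le C+\log^+\frac{F(X_i)}{Q_{t(i)}(X_i)}+\frac{nw_{i,T}}z .$$

Sum over $i\notin R$ and use (10), (12) and (13).

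**Proof of (5).** Apply (10) to a plain forecast with $\delta(\hat M_t,L_t)\le1$. Its price is at most $\Gamma\ell(R_\star)+CT$, and $F\ge c\sum_{t<T}q_{L_t}$.

**Proof of (6).** Apply (11) to the accurate forecast for $R_\star$. By (12), $\sum_ig(X_i)\le Csz$. Since $\pi(B)\le Cz$,

$$\sum_{i\notin R_\star}\int gq_{t(i)}\ge\int gQ_T-N_0-|R_\star|\ge c\int\min(Q_T,s\pi)-Csz-N_0-|R_\star| .$$

Finally,

$$\min(Q_T,s\pi)\ge\sum_{t=1}^T\min(Nq_t,s\pi/T)=\frac N{Az}\sum_{t=1}^T\min(Azq_t,\pi).$$

Combine these bounds with the first inequality in (13), and divide by $sz=n/A$. ∎

### B.5 Proof of Lemma 4.3

Call a batch *balanced* if its largest height is at most twice its smallest. Let $R$ be the union of the other batches, and write $H_t=\max_{i\in\mathcal I_t}h_i$. We have $b_i/z\le e^{h_i}$, and $\sum_{i=1}^n\log(1+\rho_i^2)\le Cn$ by the strong law. Lemma 4.1 and (4) give

$$\frac N2\sum_{t\text{ balanced}}H_t\le4p\Gamma\sum_{t\text{ balanced}}H_t+C(n+D).$$

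Since $p\ge2$, we have $4p\Gamma\le7p^3<N/2$. Hence

$$\sum_{t\text{ balanced}}H_t\le C(n+D).\tag{14}$$

**The bound on $D$.** Every stage is $y$-regular for some $y>0$. By Lemma 3.1(i), each batch lies entirely in $\{\pi>0\}$ with conditional probability at least $c^N$. So infinitely many batches do, almost surely.

Fix any $m$ of these batches. Their heights are $D+\log n+O(1)$ as $z\to0$, so they are eventually balanced with $H_t\ge D$. Thus $mD\le C(n+D)$ eventually, for every $m$. This gives $D=o(n)$.

**Large heights.** For $0\le j\le2\log_2n$, let $p_{t,j}$ be the conditional probability that a draw of stage $t$ has height in $[2^j,2^{j+1})$. For fixed $(z,T)$ this probability is predictable, because $Q_t$ is. Let $m_j$ count the batches whose heights all lie in this interval, and let $m_j'$ count the individual draws whose height does.

Azuma's inequality and Borel–Cantelli show that, almost surely, for all large $T$, all $z$ with $D\le n$, and all such $j$,

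$$\sum_tp_{t,j}^N\le m_j+n^{2/3},\qquad m_j'\le N\sum_tp_{t,j}+n^{2/3}.$$

A height of at least $n^2$ has conditional probability at most $ne^{D-n^2}$, by Markov's inequality. Over the same range of $(z,T)$, such heights eventually do not occur.

The batches counted by $m_j$ are balanced, so (14) gives $m_j\le Cn2^{-j}$. By Jensen's inequality,

$$\frac1T\sum_tp_{t,j}\le C\big(2^{-j}+n^{-1/3}\big)^{1/N}.$$

Summing over $\lfloor\log_2\log\Lambda\rfloor\le j\le2\log_2n$ proves the bound on $P_t(\Lambda)$. It gives the same bound for the fraction of draws with $b_i\ge\Lambda z/n$. As $\Lambda$ is arbitrary, only $o(n)$ draws have $b_i\ge z/\sqrt n$. In particular, $|R_\star|=o(n)$.

**Path length.** Let $e_i=\log\big(1+\rho_i^2\min(1,b_i/z)\big)$. For fixed $r$, the draws with $\rho_i\le r$ contribute $o(n)$ to $\sum_ie_i$, by the previous paragraph. The strong law bounds the rest, giving

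$$\limsup\frac1n\sum_{i=1}^ne_i\le\mathbb E\big[\log(1+\rho_1^2)\mathbf 1\{\rho_1>r\}\big].$$

Letting $r\to\infty$ shows that $\sum_ie_i=o(n)$. Lemma 4.1 gives $\ell(R_\star)\le2p\sum_ie_i+CD=o(n)$. Finally, $\min(1,\alpha_t)\le2\sum_{i\in\mathcal I_t}e_i$. ∎

### B.6 Proof of Lemma 4.4

At stage $t$, write $w_j,Z,M,L$ for the quantities at time $t-1$, and ignore points of weight zero. Call point $j$ *light* if $w_j\le z$ and *heavy* otherwise. Let $\mathcal J_t$ consist of all points except the light ones with

$$\tilde X_j^\top M^{-1}\tilde X_j<\frac1{2p}\,\tilde X_j^\top L^{-1}\tilde X_j .$$

The sum of $w_j\tilde X_j^\top L^{-1}\tilde X_j$ over light points is at most $p$. So the sum of $w_j\tilde X_j^\top M^{-1}\tilde X_j$ over excluded points is at most $1/2$, and $\mathcal J_t$ has moment matrix at least $M/2$. Also, (1) and $L\preceq M$ give

$$q_t(X_j)\le Cq_{L_{t-1}}(X_j)\qquad\text{for light }j\in\mathcal J_t.\tag{15}$$

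Define

$$E_t=\sum_{j\in\mathcal J_t\text{ light}}\frac{q_t(X_j)}{Q_{t-1}(X_j)},\qquad E_t'=\sum_{j\text{ heavy}}\frac{z\,q_t(X_j)}{\pi(X_j)} .$$

Using $w_j/Z\le1$ for heavy points, we obtain

$$\sum_{j\in\mathcal J_t}\frac{w_j}Z\frac{q_t(X_j)}{\pi(X_j)}\le\frac{E_t+\Lambda E_t'}{\min(Z,\Lambda z)}.\tag{16}$$

**Heavy points.** Only points in $R_\star\cup\mathcal I_0$ are ever heavy, and $j$ is heavy only while $Q_{t-1}(X_j)<\pi(X_j)/z$. Its contributions to the $E_t'$, apart from the last one, therefore sum to at most $1$. Hence

$$\sum_t\min(1,E_t')\le2(|R_\star|+N_0)=o(n).\tag{17}$$

**Light points.** Let $\mathcal T_j$ be the set of stages at which $j$ is light and belongs to $\mathcal J_t$. For $t\in\mathcal T_j$ we have $Q_{t-1}\ge Q_{t(j)}+\sum_{s\in\mathcal T_j,\,s<t}q_s$. Telescoping and (15) give

$$\prod_{t\in\mathcal T_j}\Big(1+\frac{q_t(X_j)}{Q_{t-1}(X_j)}\Big)\le1+C\,\frac{\sum_{t<T}q_{L_t}(X_j)}{Q_{t(j)}(X_j)} .$$

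Take logarithms and sum over $j$. The new draws contribute at most $Cn$, by (5) and Lemma 4.3. The pilot points contribute at most $C(D+\log n)$, because (3) implies $\sup_xq_{L_t}(x)\le C(n/z)^C$. Therefore

$$\sum_t\log(1+E_t)\le Cn .$$

So $E_t>A-1$ for at most a fraction $C/\log A$ of the stages. By (17), $\Lambda E_t'>1$ for only $o(n)$ stages. The first claim follows from (16).

**Stages with large mass.** Call stage $t$ *high* if $Z_{t-1}\ge\Lambda z$. Take $\Lambda$ large and apply the first claim with $A=\sqrt\Lambda$. Apart from an asymptotic fraction $C/\log\Lambda$ of all stages, the high stages are $\sqrt\Lambda z$-regular. For these, Lemma 3.1(i) with $Q=Q_t$ gives $P_t(c\sqrt\Lambda)\ge c$. By Lemma 4.3, the fraction of high stages has limit superior at most $C(\log\Lambda)^{-1/N}$.

**The bound on $U$.** Since $Z\ge z$,

$$(1-\beta_t)M_{t-1}\preceq M_t\preceq(1+\alpha_t)M_{t-1},\qquad \beta_t=\sum_j(w_{j,t-1}-w_{j,t})\,\tilde X_j^\top M^{-1}\tilde X_j ,$$

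where the sum runs over points present at time $t-1$. Hence $\min\{1,\delta(M_{t-1},M_t)\}\le\min(1,\alpha_t+2\beta_t)$.

Weight lost by light points is also lost from $L$. Using $M^{-1}\preceq L^{-1}$ and (8), their contribution to $\beta_t$ is at most

$$\alpha_t+\operatorname{tr}\big(\mathrm I-L_{t-1}^{-1}L_t\big)\le\alpha_t+p\,\delta(L_{t-1},L_t).$$

A heavy point contributes at most $1-w_{j,t}/w_j\le Nw_jq_t(X_j)/\pi(X_j)$, because $w_j\tilde X_j^\top M^{-1}\tilde X_j\le1$. If the stage is not high, then $w_j\le\Lambda z$, and these contributions sum to at most $N\Lambda E_t'$.

By Lemma 4.3 and (17), the stages that are not high contribute $o(n)$ to $U$. Thus $\limsup U/T\le C(\log\Lambda)^{-1/N}$. Let $\Lambda\to\infty$. ∎

### B.7 Proof of Theorem 4.5

Consider a collapsing run on which Lemmas 4.1–4.4 hold. By (6) and Lemmas 4.3 and 4.4, there is a constant $C_1$ such that, for every fixed integer $A$,

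$$\limsup\frac1{zT}\sum_{t=1}^T\int\min(Azq_t,\pi)\le C_1 .$$

Apply Lemma 4.4 with $\Lambda=1$. Since $Z_{t-1}\ge z$, there is a constant $A_0\ge2$ such that eventually at least half of the stages are $(z/A_0)$-regular.

Fix a large $r$ and take $A=\lceil r^{2k}\rceil$. For small $z$, Lemma 3.1(ii) gives $\int\min(Azq_t,\pi)\ge crz/A_0$ at each of those stages. Hence $cr/(2A_0)\le C_1$ for every large $r$, which is impossible.

Collapse therefore has probability zero. Almost surely some $\tau_z$ is infinite, and (3) gives $M_t\succeq z^3\mathrm I$ for all $t$. Proposition 3.2 completes the proof. ∎
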